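# Exact Local Rate of the Learned Safe Gradient Flow and Its Euler Discretization under MFCQ and Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the neural network-based safe gradient flow of Ajeyemi et al. approaches a local solution of an AC optimal power flow (OPF) problem. We assume $C^2$ data and a solution with an active constraint that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. Its multipliers need not be unique. At unit gain, the supremum of the local exponential rates is exactly
$$\gamma^*=\min\{\beta,\ \operatorname{med}(\underline\mu,\ \beta/2,\ \bar\mu)\},$$
where $\beta$ is the barrier parameter, med is the median, and $\underline\mu\le\bar\mu$ are two curvatures of the Lagrangian. Every smaller rate persists, up to an error floor, under small training, Jacobian and measurement errors. For forward-Euler steps $h$ in an explicit range, the exact convergence factor is $1-h\gamma^*$. For the flow with large $\beta$ and a nontrivial critical cone, we also bound the leading term of the floor, with coefficients whose limits as $\beta\to\infty$ are best possible. This last bound covers measurement noise only when the multipliers are not unique.

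## I. Introduction

This work concerns feedback controllers that steer distributed energy resources (DERs) toward solutions of the AC OPF. Ajeyemi, Chen, Colot, Cortés and Dall'Anese [1] train a neural network to imitate the quadratic program (QP) that defines the safe gradient flow (SGF) [2], [3]. Their main theorem is the local estimate
$$\|u(t)-u^*\|\le\sqrt{e_2/e_1}\;e^{-\eta se_1t}\|u(0)-u^*\|+\frac{e_2\,\epsilon'}{se_1^2}.\tag{1}$$
Here $\eta$ is the gain, $s<1$, and $\epsilon'$ is a weighted sum of the errors. The numbers $-e_2\le-e_1<0$ are the extreme eigenvalues of the flow linearized at the optimizer $u^*$. The linearization uses the linear independence constraint qualification (LICQ) and strict complementarity. LICQ fails, for example, when an inverter runs at its rating and this equals its available power. The discrete-time implementation is left open in [1].

*Prior work.* Exponential stability of the SGF is proved under nondegeneracy and strict complementarity in [2], [3] and, for matrix constraints, in [4]. With degenerate constraints, a QP-based controller need not be locally Lipschitz [5]. Muehlebach and Jordan [6] obtain rates for a related flow and its discretization under convexity. Gradient steps projected onto linearized constraints are studied in [7], [8]. Bai and Mei [9] find their local rate for regular equality constraints.

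Anitescu [10] showed that MFCQ and quadratic growth give R-linear convergence of an exact-penalty method. Square-root sensitivity of minimizers under these conditions is classical [11]. For subgradient flows of finite semiconvex subanalytic functions, the growth modulus governs both rate and robustness [12]. One therefore expects the SGF to converge at some exponential rate. Our subject is the exact value of that rate, which the growth modulus and $\beta$ turn out not to determine.

*Contributions.* All results are local and concern fixed loads and small errors. They assume $C^2$ data, MFCQ, quadratic growth and at least one active constraint.

*(c1)* For every such problem and every $\beta>0$, an estimate of the type (1) holds with any rate below $\eta\gamma^*$. It holds with no rate above $\eta\gamma^*$, even without errors. In the setting of [1], $\gamma^*=e_1$. We know of no earlier exact rate for nonunique multipliers.

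*(c2)* We prove the same two statements for the forward-Euler implementation, with factor $1-h\gamma^*$, on an explicit range of steps. This settles the discrete-time question of [1] on that range.

*(c3)* For the flow with large $\beta$ and a nontrivial critical cone, we bound the leading term of the floor explicitly. Measurement noise is included when the multipliers are not unique. The coefficient of the training error tends to the optimal value $1/\bar\mu$ as $\beta\to\infty$, whereas the coefficient in (1) diverges.

The main tool is one piecewise quadratic function, which gives both the upper and the lower bound on the rate.

Section II sets up the model and Section III works out two examples. Section IV states the results, and Section V concludes. The proofs are in the appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Vector inequalities are entrywise. The polar of a cone $\mathcal K$ is $\mathcal K^\circ=\{b: b^\top y\le0\ \text{for all } y\in\mathcal K\}$.

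## II. Problem Formulation and Model

### A. AC OPF Formulation

Let $u$ collect the active and reactive setpoints of the DERs. For fixed loads, the power flow equations determine voltages and currents locally as functions of $u$. The OPF of [1] then reads
$$\min_u f(u)\quad\text{s.t.}\quad g(u)\le0,\tag{2}$$
where $f(u)=\phi_v(|v(u)|)+\phi_p(u)$ and $g$ stacks the voltage, current and DER limits. Let $J(u)$ be the Jacobian of $g$. Our results apply to any program of the form (2).

Fix a Karush–Kuhn–Tucker (KKT) point $u^*$. Let $a=\nabla f(u^*)$, and let $A$ consist of the rows of $J(u^*)$ that belong to active constraints. The multiplier set, the critical cone and the Lagrangian Hessians are
$$\Lambda=\{\lambda\ge0: a+A^\top\lambda=0\},\qquad\mathcal K=\{y: Ay\le0,\ a^\top y\le0\},$$
$$H_\lambda=\nabla^2f(u^*)+\sum_i\lambda_i\nabla^2g_i(u^*).$$
Multipliers are padded with zeros on the inactive rows when needed. Define
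$$\underline\mu=\min_{y\in\mathcal K,\,\|y\|=1}\ \min_{\lambda\in\Lambda}\ y^\top H_\lambda y,\qquad\bar\mu=\min_{y\in\mathcal K,\,\|y\|=1}\ \max_{\lambda\in\Lambda}\ y^\top H_\lambda y,$$
both equal to $+\infty$ if $\mathcal K=\{0\}$.

**Assumption 1** (*MFCQ and quadratic growth*). The functions $f,g$ are $C^2$ near the KKT point $u^*$, and at least one constraint is active there. There is $y_0$ with $Ay_0<0$. Finally, $\bar\mu>0$. □

Under MFCQ, $\Lambda$ is compact, and $\bar\mu>0$ is equivalent to quadratic growth of $f$ on the feasible set [10], [11]. The number $\underline\mu$ may be negative. If no constraint is active, the SGF is locally the ordinary gradient flow, so we omit that case. We also set
$$\bar H=\max_{\lambda\in\Lambda}\|H_\lambda\|,\qquad\bar\lambda=\max_{\lambda\in\Lambda}\|\lambda\|,\qquad D=\max_{\lambda,\lambda'\in\Lambda}\|\lambda-\lambda'\|_1,$$
$$\gamma^*=\min\{\beta,\ \operatorname{med}(\underline\mu,\beta/2,\bar\mu)\}.\tag{3}$$

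### B. Mathematical Framework and Implementations

Given $\beta>0$, a measurement error $n$ and a Jacobian error $\Psi$, let
$$F(u,n,\Psi)=\arg\min_z\ \tfrac12\|z+\nabla f(u)\|^2\quad\text{s.t.}\quad(J(u)+\Psi)z\le-\beta\,(g(u)+n).\tag{4}$$
We consider the flow and its forward-Euler implementation,
$$\dot u=\eta\,[F(u,n,\Psi)+w],\tag{5}$$
$$u_{k+1}=u_k+h\,[F(u_k,n_k,\Psi_k)+w_k],\tag{6}$$
where $h$ is $\eta$ times the sampling period. The errors may depend on time and on the state. A trajectory of (5) is any absolutely continuous solution, and uniqueness is not required.

The controller of [1] has this form. Its QP uses constant sensitivity matrices and measured voltages and currents, which give $\Psi$ and $n$. It also uses an inexact cost gradient. Since (4) is a projection of $-\nabla f(u)$ onto a convex set, a gradient error moves the solution by at most its own norm. Thus $\|w\|$ is at most the network error plus the gradient error. The latter is $O(\|\Psi\|+\|n\|)$ for $\phi_v\in C^2$, and zero if $\phi_v=0$.

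**Problem 1.** Find the best local rate of (5) and (6), and the size of the residual error. □

## III. Examples with a Single Inverter

### A. An Inverter at Its Rating

Let $u=(p,q)$, $\alpha\ge0$, and
$$f=-p+\tfrac\alpha2q^2,\qquad g_1=\tfrac12(p^2+q^2-1),\qquad g_2=p-1.$$
At $u^*=(1,0)$, MFCQ holds while LICQ and the constant-rank condition fail. Here $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$ and $\mathcal K$ is the $q$-axis. Hence $\underline\mu=\alpha$ and $\bar\mu=\alpha+1$, and (3) gives:

| Range of $\beta$ | $\beta\le\alpha$ | $\alpha\le\beta\le2\alpha$ | $2\alpha\le\beta\le2\alpha+2$ | $\beta\ge2\alpha+2$ |
|---|---|---|---|---|
| $\gamma^*$ | $\beta$ | $\alpha$ | $\beta/2$ | $\alpha+1$ |

The median can be seen directly. At $(1,q)$ with small $q\ne0$, the error-free QP has $z_p=1-\lambda_1-\lambda_2$ and $z_q=-kq$, where $k=\alpha+\lambda_1$. Its constraints become $z_p\le(k-\beta/2)q^2$ and $z_p\le0$. If $k>\beta/2$, the first is slack and $k=\alpha$. If $k<\beta/2$, the second is slack and $k=\alpha+1+O(q^2)$. Otherwise $k=\beta/2$.

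Now take $\alpha=0$, so that $\bar\mu=\bar\lambda=1$ and $D=2$. For every $\beta$, the following points are equilibria of (5).

- Take $u$ on the unit circle. Let the only error be $\Psi$, with rows $(u^*-u)^\top$ and $0$. Then $\|u-u^*\|=\bar\lambda\|\Psi\|/\bar\mu$.
- Let the only error be $n=(-\epsilon_n,\epsilon_n)$, and take $u=(1-\epsilon_n,\sqrt{4\epsilon_n-\epsilon_n^2})$. Then $\|u-u^*\|=2\sqrt{\epsilon_n}=\sqrt{2D\epsilon_n/\bar\mu}$.

Indeed, $z=0$ solves (4) in these two cases, with multipliers $(1,0)$ and $(0,1)$ respectively.

### B. Transient Overshoot

Let $f=p+\frac12p^2+\frac12(\chi p+q)^2$, $g=-p$ and $\beta=\eta=1$. The cost is strongly convex, and LICQ and strict complementarity hold at $u^*=0$. Near $0$, the error-free flow is $\dot p=-p$, $\dot q=-q-\chi p$. Thus $e_1=e_2=\gamma^*=1$.

The solution from $(d,0)$ is $de^{-t}(1,-\chi t)$. Its norm at $t=1$ is $d\sqrt{1+\chi^2}/e$, which exceeds $d$ for $\chi\ge3$. So the prefactor in (1) is not valid as stated, and no function of $e_1,e_2$ can replace it. The reason is that the linearization is not symmetric. The example also shows that the rate $\gamma^*$ itself need not be attained.

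## IV. Theoretical Analysis

We begin with the assumption on the errors.

**Assumption 2** (*Error bounds*). Along the trajectory under consideration, $\|w\|\le\epsilon_w$, $\|\Psi\|\le E_J$ and $\|n\|_\infty\le\epsilon_n$. □

Write
$$\epsilon=\epsilon_w+E_J+\epsilon_n,\qquad\Delta=\epsilon+\sqrt{D\epsilon_n},\qquad x=u-u^*,\qquad\sigma=\|x\|+\epsilon,$$
$$Q_\lambda(x)=\tfrac12x^\top H_\lambda x,\qquad\rho(x)=\operatorname{dist}(x,\mathcal K).$$
Fix any $\bar h>0$ such that
$$\bar h\beta\le1,\qquad\bar h(\bar H+\gamma^*)<2.\tag{7}$$

The letter $C$ denotes constants independent of $x$, the errors, $\eta$ and $h\in(0,\bar h]$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in the same quantities and in $\lambda\in\Lambda$.

Two intermediate results take the place of linearization. The first bound below is an instance of Robinson's upper Lipschitz theory [13].

**Lemma IV.1** (*Local structure of the QP*). Let Assumptions 1–2 hold and let $\sigma$ be small enough. Then (4) is feasible, and its solution $z$ satisfies $\|z\|\le C\sigma$. There are $\hat\lambda\in\Lambda$ and $b\in\mathcal K^\circ$ with $\|b\|\le C\sigma$ such that:

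(i) $z=-b-H_{\hat\lambda}x-\Psi^\top\hat\lambda+o(\sigma)$;

(ii) $\rho(z+\beta x)\le C(\sigma^2+\epsilon_n)$;

(iii) for every $\lambda\in\Lambda$,
$$z^\top(z+H_\lambda x+\Psi^\top\lambda)\le\beta\big[b^\top x+Q_{\hat\lambda}(x)-Q_\lambda(x)+D\epsilon_n\big]+C\sigma\epsilon_n+o(\sigma^2).\quad\square$$

**Lemma IV.2** (*One-step inequality*). In the setting of Lemma IV.1, let $\mathcal K\ne\{0\}$ and $\nu=1-\bar h(\bar H+\gamma^*)/2>0$. There is $\tau\in[0,1]$, depending only on the problem and on $\beta$, such that
$$U(x)=(1-\tau)\min_{\lambda\in\Lambda}Q_\lambda(x)+\tau\max_{\lambda\in\Lambda}Q_\lambda(x)-\tfrac{\gamma^*}2\|x\|^2$$
has the following properties:

(i) $U(x)\ge-C\|x\|\rho(x)$;

(ii) if $\gamma^*<\beta$, then $U(y)=0$ for some unit vector $y\in\mathcal K$;

(iii) for $0<h\le\bar h$,
$$U(x+hz)\le(1-h\gamma^*)^2U(x)-h\nu\|z+\gamma^*x\|^2+h\big[C\|x\|\rho(x)+R\big],$$
where $R=C\epsilon\sigma+\beta D\epsilon_n+o(\sigma^2)$. □

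We can now state the main result.

**Theorem IV.3** (*Stability with the exact rate*). Let Assumption 1 hold, let $\beta>0$, and let $\bar h$ satisfy (7).

(i) For every $\gamma\in(0,\gamma^*)$ there are $C,r,\bar\epsilon>0$ with the following property. Suppose that Assumption 2 holds with $\epsilon\le\bar\epsilon$, and that the initial point is within $r$ of $u^*$. Then (4) remains feasible, and every trajectory of (5) satisfies
$$\|u(t)-u^*\|\le Ce^{-\eta\gamma t}\|u(0)-u^*\|+C\big(\epsilon+\sqrt{D\epsilon_n}\big)\tag{8}$$
on its interval of existence. For every $h\in(0,\bar h]$, the iterates of (6) satisfy
$$\|u_k-u^*\|\le C(1-h\gamma)^k\|u_0-u^*\|+C\big(\epsilon+\sqrt{D\epsilon_n}\big).\tag{9}$$

(ii) Let $\gamma>\gamma^*$ and let all errors vanish. Then no $C$ makes (8) true for all initial points in a neighborhood of $u^*$. The same holds for (9), for each $h\in(0,\bar h]$ with $h\gamma\le1$. △

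The next result quantifies the last term of (8).

**Theorem IV.4** (*Error floor*). Let Assumptions 1–2 hold with $\mathcal K\ne\{0\}$, and fix $\beta>\bar H^2/(2\bar\mu)$. Suppose that $D>0$ or $\epsilon_n=0$. Set
$$\mu_\beta=\bar\mu-\frac{\bar H^2}{2\beta},\qquad\kappa_\beta=\frac{1+5\bar H/\beta}{\mu_\beta}+\frac3{2\beta}.$$
As $\epsilon\to0$, the trajectories in Theorem IV.3(i) that are defined for all $t\ge0$ satisfy, uniformly,
$$\limsup_{t\to\infty}\|u(t)-u^*\|\le\kappa_\beta\,(\epsilon_w+\bar\lambda E_J)+\sqrt{2D\epsilon_n/\mu_\beta}+o(\Delta).\tag{10}$$
If also $\beta\ge2\bar\mu$, the coefficient of $\epsilon_w$ cannot be replaced by a number below $1/\bar\mu$, for any such problem. △

As $\beta\to\infty$, the coefficients of $\epsilon_w$, $E_J$ and $\sqrt{\epsilon_n}$ tend to $1/\bar\mu$, $\bar\lambda/\bar\mu$ and $\sqrt{2D/\bar\mu}$. The last two limits are attained in Section III-A. Hence none of the three can be lowered in the model (5), where any constraint may be perturbed.

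Constraint violation stays linear in the errors, even when the floor does not.

**Proposition IV.5** (*Practical feasibility*). Consider a trajectory of (5) as in Theorem IV.3(i), with $g(u(0))\le0$. If $\|\nabla g_i\|\le G_i$ along it, then at all times
$$g_i(u(t))\le\epsilon_n+\beta^{-1}G_i\epsilon_w+CE_J\big(\|u(0)-u^*\|+\Delta\big).\quad\triangle$$

**Remark IV.6** (*The regular case*). Under LICQ, $D=0$ and $\underline\mu=\bar\mu=:\mu$. The floor in (8) is then linear, and $\gamma^*=\min\{\beta,\mu\}$. With strict complementarity as well, the linearization is $-PH_\lambda-\beta(I-P)$, where $P$ projects onto $\ker A$ [2]. Hence $e_1=\gamma^*$ and $e_2\ge\beta$. For finite $\mu$, the coefficient of the training error in (1) is therefore at least $\beta/\mu^2$, while $\kappa_\beta\to1/\mu$. □

**Remark IV.7** (*Choice of parameters*). For finite $\bar\mu$, the rate $\gamma^*$ is nondecreasing in $\beta$ and saturates at $\bar\mu$. It does so at $\beta=\bar\mu$ if $\underline\mu=\bar\mu$, and only at $\beta=2\bar\mu$ otherwise.

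The constant $2$ in (7) cannot be increased. Take $f=u_1+\frac12(\mu u_2^2+\bar Hu_3^2)$ with $0<\mu\le\bar H$, and $g=-u_1$. Without errors, (6) multiplies $u_3$ by $1-h\bar H$. This exceeds $1-h\gamma^*$ in absolute value once $h(\bar H+\gamma^*)>2$. □

## V. Conclusions

Under Assumption 1, formula (3) gives the exact local rate of the safe gradient flow, and of its Euler implementation for the steps (7). Every smaller rate survives small learning, modeling and measurement errors, up to a floor. The prefactor, the neighborhood and the admissible error size in Theorem IV.3 are not explicit. We have not treated time-varying loads, or the additional projection onto the hardware limits used in the simulations of [1].

## Appendix

We use Hoffman's bound [14]: for a fixed consistent finite system of linear equalities and inequalities, the distance from any point to the solution set is at most a constant times its largest violation.

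Since $\mathcal K$ is a closed convex cone, $\rho$ is sublinear and $\rho(x)\le\|x\|$. Also, $b^\top x\le\|b\|\rho(x)$ for every $b\in\mathcal K^\circ$. We rescale time so that $\eta=1$, and we write $c=\gamma^*$.

### A. Proof of Lemma IV.1

We first discard the rows that are inactive at $u^*$. Then $\Gamma:=J(u)+\Psi=A+O(\sigma)$ and $g+n=O(\sigma)$.

Scale $y_0$ so that $Ay_0\le-2\cdot\mathbf 1$. For small $\sigma$ we have $\Gamma y_0\le-\mathbf 1$, so $\beta\|g+n\|_\infty y_0$ is feasible for the QP. Its solution $z$ therefore satisfies $\|z+\nabla f\|\le C$. There is a multiplier $\tilde\lambda\ge0$ with
$$z+\nabla f+\Gamma^\top\tilde\lambda=0,\qquad\tilde\lambda^\top[\Gamma z+\beta(g+n)]=0.\tag{11}$$
It is bounded, because $\|\tilde\lambda\|_1\le-\tilde\lambda^\top\Gamma y_0=(z+\nabla f)^\top y_0$.

For bounded $\lambda$, Taylor's formula gives
$$\nabla f(u)+\Gamma^\top\lambda=a+A^\top\lambda+H_\lambda x+\Psi^\top\lambda+o(\sigma).\tag{12}$$
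Set $b=a+A^\top\tilde\lambda$, which lies in $\mathcal K^\circ$. By (11) and (12), $\|b\|\le\|z\|+C\sigma$. By Hoffman's bound, some $\hat\lambda\in\Lambda$ satisfies $\|\tilde\lambda-\hat\lambda\|\le C\|b\|$.

For $\lambda\in\Lambda$, feasibility and complementarity give $(\lambda-\tilde\lambda)^\top[\Gamma z+\beta(g+n)]\le0$. By (11), this is
$$z^\top(z+\nabla f+\Gamma^\top\lambda)\le\beta(\tilde\lambda-\lambda)^\top(g+n).\tag{13}$$
Taking $\lambda=\hat\lambda$ yields $\|z\|^2\le C\sigma(\|z\|+\sigma)$. Hence $z$, $b$ and $\tilde\lambda-\hat\lambda$ are all $O(\sigma)$. The discarded rows have right-hand sides bounded below by a positive constant, so $z$ satisfies them and solves the full QP.

Item (i) now follows from (11) and (12).

Since $A^\top(\tilde\lambda-\lambda)=b$, we have
$$(\tilde\lambda-\lambda)^\top g(u)=b^\top x+Q_{\hat\lambda}(x)-Q_\lambda(x)+o(\sigma^2).$$
Also $(\tilde\lambda-\lambda)^\top n\le(D+C\sigma)\epsilon_n$. Substituting these two relations and (12) in (13) proves (iii).

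Finally, let $y=z+\beta x$. Then $Ay=\Gamma z+\beta(g+n)+O(\sigma^2+\epsilon_n)$. So the entries of $Ay$, and also $|\tilde\lambda^\top Ay|$, are at most $C(\sigma^2+\epsilon_n)$. The same bound follows for $a^\top y=b^\top y-\tilde\lambda^\top Ay$. Hoffman's bound for $\mathcal K$ gives (ii). △

### B. Proof of Lemma IV.2

Let $Q=(1-\tau)\min_\lambda Q_\lambda+\tau\max_\lambda Q_\lambda$. Let $m(\tau)$ be the minimum of $2Q$ over unit vectors of $\mathcal K$. The function $m$ is continuous, with $m(0)=\underline\mu$ and $m(1)=\bar\mu$. Choose $\tau$ as follows.

- If $\bar\mu<\beta/2$, take $\tau=1$. Here $2c<\beta$.
- If $\underline\mu>\beta/2$, take $\tau=0$. Here $2c>\beta$.
- Otherwise take $\tau$ with $m(\tau)=\beta/2$. Here $2c=\beta$.

In every case $c=\min\{\beta,m(\tau)\}$, and
$$(\beta-2c)\big(Q_\lambda(x)-Q(x)\big)\le0\quad\text{for all }x\text{ and all }\lambda\in\Lambda.\tag{14}$$

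The formula for $c$ proves (ii) and shows that $U\ge0$ on $\mathcal K$. Moreover,
$$|U(x)-U(x')|\le C(\|x\|+\|x'\|)\|x-x'\|.\tag{15}$$
Taking $x'$ to be the projection of $x$ onto $\mathcal K$ proves (i).

For (iii), put $\theta=1-hc$ and $e=z+cx$, so that $x+hz=\theta x+he$. Since $c\le\bar\mu\le\bar H$, (7) gives $\bar hc<1$ and $0<\theta<1$. Below, $R$ denotes nonnegative terms of the stated form that do not depend on $\lambda$.

Lemma IV.1(iii) gives
$$z^\top H_\lambda x\le B-\beta Q_\lambda(x),\qquad B:=-\|z\|^2+\beta\big(b^\top x+Q_{\hat\lambda}(x)\big)+R.$$
Expanding the quadratic form, we get for every $\lambda\in\Lambda$
$$Q_\lambda(\theta x+he)\le\big[\theta^2+h\theta(2c-\beta)\big]Q_\lambda(x)+h\theta B+\tfrac{h^2}2\bar H\|e\|^2.$$
The bracket equals $\theta(1-h\beta+hc)\ge0$. The inequality therefore passes to the minimum and the maximum over $\lambda$, and so it holds for $Q$. Subtracting $\frac c2\|\theta x+he\|^2$ gives
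$$U(x+hz)\le\theta^2U(x)+h\theta\big[(2c-\beta)Q(x)+B-c\,e^\top x\big]+\tfrac{h^2}2(\bar H-c)\|e\|^2.\tag{16}$$

We have the identity $\|z\|^2+c\,e^\top x=\|e\|^2-c\,z^\top x$. By Lemma IV.1(i),
$$z^\top x=-b^\top x-2Q_{\hat\lambda}(x)+O(\epsilon\sigma)+o(\sigma^2).$$
Hence the bracket in (16) is at most
$$-\|e\|^2+(\beta-2c)\big(Q_{\hat\lambda}(x)-Q(x)\big)+(\beta-c)\,b^\top x+R.$$
The second term is nonpositive by (14). Since $c\le\beta$, the third is at most $C\sigma\rho(x)\le C\|x\|\rho(x)+C\epsilon\sigma$. The total coefficient of $\|e\|^2$ in (16) is
$$-h\theta+\tfrac{h^2}2(\bar H-c)=-h\big[1-\tfrac h2(\bar H+c)\big]\le-h\nu.$$
This proves (iii). △

### C. Proof of Theorem IV.3

Let $x^+=x+h(z+w)=(1-h\beta)x+h(z+\beta x)+hw$. Sublinearity of $\rho$ and Lemma IV.1(ii) give
$$\rho(x^+)\le(1-h\beta)\rho(x)+h(\epsilon_w+C\epsilon_n+C\sigma^2).\tag{17}$$

One-step inequalities pass to the flow as follows. If $W$ is locally Lipschitz, then $W(x(t))$ is locally absolutely continuous. Its derivative equals $\lim_{h\downarrow0}[W(x+h\dot x)-W(x)]/h$ almost everywhere.

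*Part (i).* If $\mathcal K=\{0\}$, then $\rho=\|\cdot\|$ and $c=\beta$. For small $\sigma$, (17) gives $\|x^+\|\le(1-h\gamma)\|x\|+Ch\epsilon$. The conclusion follows by the argument given after (19).

Otherwise, let
$$V(x)=U(x)+\tfrac\delta2\|x\|^2+M\rho(x)^2,\qquad0<\delta\le\nu/\bar h.$$
The separate weight on $\rho$ plays the role of the tangent and normal splitting in [9]. By Lemma IV.2(i), for each $\delta$ and all large $M$,
$$V(x)\ge\tfrac\delta4\|x\|^2+\tfrac M2\rho(x)^2\ge\sqrt{\delta M/2}\;\|x\|\rho(x).\tag{18}$$
In particular, $V$ is comparable to $\|x\|^2$.

With $\theta$ and $e$ as before, Young's inequality gives
$$\tfrac\delta2\|x+hz\|^2\le\tfrac\delta2\theta^2\|x\|^2+h\nu\|e\|^2+h\tfrac{\delta^2}{2\nu}\|x\|^2.$$
Since $0\le1-h\beta\le\theta$, (17) with $w=0$ gives
$$\rho(x+hz)^2\le\theta^2\rho(x)^2+Ch(\epsilon\sigma+\sigma^3).$$
The function $V$ satisfies a bound like (15), so adding $hw$ changes it by at most $Ch\epsilon\sigma$. When we add these inequalities to Lemma IV.2(iii), the terms in $\|e\|^2$ cancel:
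$$V(x^+)\le\theta^2V(x)+h\Big[\tfrac{\delta^2}{2\nu}\|x\|^2+C_1\|x\|\rho(x)+R\Big].$$
Here $C_1$ does not depend on $\delta$ or $M$, although the constants in $R$ now do.

Let $\zeta=2(c-\gamma)(1-\bar hc)>0$, so that $\theta^2+h\zeta\le(1-h\gamma)^2$. By (18), the first two terms in the bracket are at most
$$\Big(2\delta/\nu+C_1\sqrt{2/(\delta M)}\Big)V(x).$$
Choose $\delta$ small, and then $M$ large, so that this is at most $\zeta V(x)/2$. By Young's inequality there is $\sigma_0>0$ such that $R\le\zeta V(x)/2+C\Delta^2$ for $\sigma\le\sigma_0$. Thus
$$V(x^+)\le(1-h\gamma)^2V(x)+Ch\Delta^2\qquad(\sigma\le\sigma_0,\ 0<h\le\bar h).\tag{19}$$

Note that $1-(1-h\gamma)^2\ge h\gamma$. As long as $\sigma\le\sigma_0$, iteration and Grönwall's inequality give, respectively,
$$V(x_k)\le(1-h\gamma)^{2k}V(x_0)+C\Delta^2,\qquad V(x(t))\le e^{-2\gamma t}V(x(0))+C\Delta^2.$$
For small $r$ and $\bar\epsilon$, these bounds imply $\sigma\le\sigma_0/2$. By induction in the first case and continuity in the second, they hold throughout. Taking square roots gives (8) and (9).

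*Part (ii).* All errors now vanish, so $\sigma=\|x\|$. The map $F(\cdot,0,0)$ is continuous near $u^*$. Indeed, the pairs $(z,\tilde\lambda)$ are bounded, their limits satisfy the KKT conditions of the limiting QP, and that QP has a unique solution. Trajectories therefore exist by Peano's theorem.

Fix a time $T$ or an index $k$. Start from $x=dy$, where $y$ is a unit vector chosen below, and let $d\downarrow0$. Since $\|z\|\le C\|x\|$, all states up to the fixed horizon are $O(d)$. We claim that
$$\|x(T)\|\ge e^{-cT}d-o(d),\qquad\|x_k\|\ge(1-hc)^kd-o(d).\tag{20}$$

Suppose first that $c=\beta$. Take a row $a_i^\top$ of $A$, which is nonzero by MFCQ, and let $y=-a_i/\|a_i\|$. Since $a_i\in\mathcal K^\circ$, Lemma IV.1(ii) gives $a_i^\top z\le-\beta a_i^\top x+O(d^2)$. Hence
$$a_i^\top x(T)\le-\|a_i\|e^{-\beta T}d+O(d^2).$$
The same holds for $x_k$ with the factor $(1-h\beta)^k$. This proves (20) in this case.

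Suppose next that $c<\beta$. Then $\mathcal K\ne\{0\}$, and we take $y$ from Lemma IV.2(ii). Both $\rho$ and $U$ vanish initially. By (17), $\rho=O(d^2)$ up to the horizon, so $U\ge-O(d^3)$ by Lemma IV.2(i).

For the flow, Lemma IV.2(iii) gives
$$\dot U\le-2cU-\nu\|\dot x+cx\|^2+o(d^2).$$
Multiplying by $e^{2ct}$ and integrating shows that $\int_0^T\|\dot x+cx\|^2dt=o(d^2)$. Therefore $x(T)=e^{-cT}dy+o(d)$.

For the iteration, let $z_j$ be the solution of the QP at step $j$. The same lemma gives
$$U(x_{j+1})+h\nu\|z_j+cx_j\|^2\le\theta^2U(x_j)+o(d^2).$$
By induction, $U(x_j)=o(d^2)$ and $z_j+cx_j=o(d)$ for each fixed $j$. Therefore $x_k=\theta^kdy+o(d)$, and (20) is proved. The case $j=0$ also shows that
$$F(u^*+dy,0,0)=-c\,dy+o(d).\tag{21}$$

If (8) held, dividing by $d$ and letting $d\downarrow0$ would give $e^{-cT}\le Ce^{-\gamma T}$ for every $T$. Likewise, (9) would give $(1-hc)^k\le C(1-h\gamma)^k$ for every $k$. Both are impossible for $\gamma>c$. △

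### D. Proof of Theorem IV.4

We may assume $\Delta>0$. The hypothesis on $D$ gives $\epsilon_n=O(\Delta^2)$. By (8) and the differential form of (17), for all large $t$,
$$\sigma=O(\Delta),\qquad\beta\rho(x)\le\epsilon_w+O(\Delta^2).$$
Set $\epsilon_1=\epsilon_w+\bar\lambda E_J$, $N=\bar H\|x\|+\bar\lambda E_J$ and $\bar Q=\max_\lambda Q_\lambda(x)$, and abbreviate $\rho=\rho(x)$.

Lemma IV.1(i) gives
$$2\big(b^\top x+Q_{\hat\lambda}(x)\big)\le b^\top x-z^\top x+\bar\lambda E_J\|x\|+o(\Delta^2),$$
$$b^\top x\le(\|z\|+N)\rho+o(\Delta^2).$$
Apply Lemma IV.1(iii) with a $\lambda$ that attains $\bar Q$. Its left side is at least $\|z\|^2-N\|z\|$. Multiplying by $2/\beta$ and using the two inequalities above, we get
$$z^\top x\le-2\bar Q+\bar\lambda E_J\|x\|+N\rho+\tfrac2\beta\Big[\big(N+\tfrac{\beta\rho}2\big)\|z\|-\|z\|^2\Big]+2D\epsilon_n+o(\Delta^2).\tag{22}$$
The bracket is at most $\frac14(N+\beta\rho/2)^2\le\frac14(\bar H\|x\|+\epsilon_1)^2+o(\Delta^2)$.

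Let $x'$ be the projection of $x$ onto $\mathcal K$, so that $\|x'\|^2=\|x\|^2-\rho^2$. Since $\bar\mu\le\bar H$ and $\rho\le\|x\|$,
$$2\bar Q\ge\bar\mu\|x'\|^2-2\bar H\|x\|\rho\ge\bar\mu\|x\|^2-3\bar H\|x\|\rho.$$
Insert these bounds in (22). Use $\rho\le\epsilon_1/\beta+O(\Delta^2)$ and $N\le\bar H\|x\|+\epsilon_1$, and add $x^\top w\le\epsilon_w\|x\|$. The result is
$$\tfrac{d}{dt}\tfrac12\|x\|^2\le P(\|x\|)+o(\Delta^2),$$
$$P(X):=-X\Big[\mu_\beta X-\big(1+\tfrac{5\bar H}\beta\big)\epsilon_1\Big]+\tfrac3{2\beta}\epsilon_1^2+2D\epsilon_n.$$

Let $X_0=\kappa_\beta\epsilon_1+\sqrt{2D\epsilon_n/\mu_\beta}$. At $X_0$, the bracket in $P$ equals $\frac{3\mu_\beta}{2\beta}\epsilon_1+\sqrt{2D\epsilon_n\mu_\beta}$. Since $\kappa_\beta\ge1/\mu_\beta$, it follows that $P(X_0)\le0$. Also $P'(X_0)\le0$. Hence $P(X)\le-\mu_\beta(X-X_0)^2$ for $X\ge X_0$. This gives $\limsup\|x\|\le X_0+o(\Delta)$, which is (10).

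If $\beta\ge2\bar\mu$, then $c=\bar\mu<\beta$. Take $n=0$, $\Psi=0$ and the constant error $w=-F(u^*+dy,0,0)$, with $y$ as in (21). Then $u^*+dy$ is an equilibrium at distance $d$ from $u^*$, and $\|w\|=\bar\mu d+o(d)$. This proves the last assertion. △

### E. Proof of Proposition IV.5

The $i$th constraint of (4) gives, almost everywhere,
$$\tfrac d{dt}g_i(u)\le-\beta g_i(u)+\beta\epsilon_n+E_J\|z\|+G_i\epsilon_w.$$
By Lemma IV.1 and (8), $\|z\|\le C(\|x(0)\|+\Delta)$. Since $g_i(u(0))\le0$, the claim follows from Grönwall's inequality. △
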